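# Near-Linear, Quadratic or Exponential: The Cost of Consistent Adversarial Prediction for Generic Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

AP-Perf (Fathony and Kolter, 2020) turns a family of confusion-matrix metrics into training losses, each computed by a linear program of size $O(n^2)$ on $n$ samples. We ask whether the family can be enlarged, or the program made smaller, if the loss is to be Fisher consistent. We answer both questions for every regular metric, allowing any features that include a bias for each count of positives. The smallest program has size $\Theta(n\log n)$, $\Theta(n^2)$ or $2^{\Theta(n)}$, and it is polynomial exactly for the AP-Perf family. For several standard metrics, the lower bounds hold even with independent labels. For the Matthews correlation coefficient, we give a consistent adversarial loss that is computed exactly in $O(n\log n)$ time. For macro-averaged $F_1$ with $C$ classes, the size is $n^{\Theta(C)}$.

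## 1 INTRODUCTION

Classifiers for documents, images and medical records are often judged by metrics that do not split into a sum over samples. The choice among such metrics is usually made on statistical grounds. It also determines how expensive it is to train for the metric directly.

Adversarial prediction (Asif et al., 2015; Fathony et al., 2018) derives a convex loss from any metric through a zero-sum game with $2^n$ strategies per player. Shi et al. (2017) compressed the game for $F_1$ to quadratically many marginal probabilities. Fathony and Kolter (2020) extended this marginalization to all sums of fractions of a certain form. They obtained a linear program (LP) of size $O(n^2)$, and a consistency theorem for potentials that depend on the number of positives.

Both the family and the quadratic size come from one choice of marginals. Other features might handle the product of precision and recall, or give a smaller program for a metric already covered. Existing lower bounds count the coordinates of a surrogate, and cannot decide either question.

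In this paper, we determine the smallest LP over all consistent choices of features with count biases. Only three growth rates occur (Table 1). The rate is not determined by the number of features. The arithmetic mean of precision and recall needs only $O(n)$ features but a quadratic LP. Their product needs only $O(n^2)$ features but an exponential LP.

**Table 1: Size of the smallest LP for a consistent adversarial loss**

| DEPENDENCE ON TP, GIVEN PP AND AP | SIZE | EXAMPLES |
|---|---|---|
| Affine, with slope $\alpha(\mathrm{PP})\,\beta(\mathrm{AP})$ | $\Theta(n\log n)$ | Matthews correlation (MCC), informedness, balanced accuracy, geometric mean of precision and recall |
| Affine, with any other slope | $\Theta(n^2)$ | $F_\beta$, Cohen's kappa, arithmetic mean of precision and recall |
| Not affine | $2^{\Theta(n)}$ | Jaccard, G-mean, product of precision and recall |

We also show that independence of the labels does not remove these costs for four of the metrics above. We then give an exact solver for MCC based on sorting, and determine the cost of moving beyond two classes.

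## 2 BACKGROUND

### 2.1 Performance Metrics

Let $\mathcal Y=\{0,1\}^n$, with vectors identified with sets. For a prediction $\hat y$ and labels $y$, write $k=|\hat y|$ for the predicted positives (PP), $l=|y|$ for the actual positives (AP), and $\mathrm{TP}=\hat y\cdot y$. A confusion-matrix metric $M(\hat y,y)$ is a function of $(\mathrm{TP},k,l)$. Throughout, we assume

$$M(y,y)>M(\hat y,y)\qquad\text{for all }\hat y\ne y. \tag{1}$$

We call the metric **regular** if, for $0<k,l<n$, it equals $m(\mathrm{TP}/n,\,k/n,\,l/n)$ for a fixed function $m$ that is continuous on

$$\{(t,u,v):\ 0<u,v<1,\ \max(0,u+v-1)\le t\le\min(u,v)\}$$

and continuously differentiable in the interior, with $\partial_t m>0$. The values at $k\in\{0,n\}$ or $l\in\{0,n\}$ are arbitrary subject to (1). With the special-case conventions of AP-Perf, every metric in Table 1 is regular.

Since $\mathrm{TN}=n-k-l+\mathrm{TP}$, the AP-Perf family consists exactly of the metrics that are affine in TP for fixed $k$ and $l$. For a regular metric, this means

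$$m(t,u,v)=A(u,v)\,t+B(u,v). \tag{2}$$

### 2.2 Existing Methods

Dembczyński et al. (2011) showed that quadratically many statistics determine the optimal prediction for $F_1$. Zhang (2026a,b) proved that every convex calibrated surrogate needs $\Omega(n^2)$ coordinates for $F_1$ and $\Omega(2^n)$ for Jaccard. Dimension therefore already explains those two entries of Table 1 when labels may be dependent. With independent labels, a plug-in rule needs only $n$ marginals (Natarajan et al., 2016).

Our tools come from the theory of extended formulations. We use the factorization argument of Yannakakis (1991) and the unique-disjointness matrix of Fiorini et al. (2015), with the bound of Kaibel and Weltge (2015). The use of sorting networks and face counting is due to Goemans (2015); see also Kaibel and Pashkovich (2011). Pashkovich (2014) proved a quadratic bound for symmetric formulations of the polytope that records a binary vector and its cardinality. Our quadratic bound concerns a different polytope and assumes no symmetry.

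### 2.3 Adversarial Prediction

A feature map $\phi$ defines a linear space $W$ of potentials $h(y)=\theta\cdot\phi(y)$. The adversarial loss is $\Phi(h)-h(y)$, where

$$\Phi(h)=\min_{P}\max_{y\in\mathcal Y}\Big[h(y)-\mathbb E_{\hat Y\sim P}M(\hat Y,y)\Big]. \tag{3}$$

Here $P$ ranges over distributions on $\mathcal Y$. Adding a constant to $h$ does not change the loss, so we always include the constants in $W$.

As in the consistency proof for AP-Perf, $\theta$ may be any function of the whole input. We can therefore fix the input and let $Q$ be the conditional distribution of the labels. The risk is $R_Q(h)=\Phi(h)-\mathbb E_Qh$. A Bayes prediction maximizes $\mathbb E_QM(\hat y,Y)$.

## 3 APPROACH

We first identify the features that consistency requires, and then bound the cost of any LP that handles them. All proofs are in Appendix A.

### 3.1 Consistent Features and Program Size

We call $W$ **consistent** if some decoder $W\to\mathcal Y$ maps every minimizer of $R_Q$ to the Bayes prediction, for every full-support $Q$ whose Bayes prediction is unique. This requirement is deliberately weak, which strengthens the lower bounds.

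**Theorem 1.** *$W$ is consistent if and only if it contains $M(\hat y,\cdot)-M(\hat y',\cdot)$ for all $\hat y,\hat y'$. In that case, for every $Q$, every $h\in W$ and every optimal $P$ in (3),*

$$\max_{\hat y}\mathbb E_QM(\hat y,Y)-\mathbb E_{P\times Q}M\ \le\ R_Q(h)-\min_W R_Q .$$

This statement is close to known results on calibrated linear properties (Agarwal and Agarwal, 2015) and max-min losses (Nowak-Vila et al., 2020). We prove the form that we need.

Let $\operatorname{size}(W)$ be the least number of inequalities in a linear system that projects onto $\{(h,\tau)\in W\times\mathbb R:\Phi(h)\le\tau\}$. As usual, equations and auxiliary variables are not counted.

We say that $W$ has **count biases** if it contains every function of $|y|$. These cost $n+1$ parameters. The potentials in the AP-Perf consistency theorem include them, and its LP already carries the distribution of $|y|$. Let $S_n(M)$ be the minimum size of a consistent space with count biases.

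### 3.2 Metrics Outside the Family

A failure of affinity at a single pair of counts is enough for a lower bound. No regularity is needed.

**Theorem 2.** *Suppose that $M$ is not affine in TP at some pair $(k,l)$, and let $r=\min(l,n-l)$. Then $S_n(M)\ge(3/2)^{\lfloor r/4\rfloor}$.*

### 3.3 Metrics Inside the Family

For an affine metric, swapping samples $i$ and $j$ in a prediction changes the score by $y_i-y_j$ times a function of $|y|$. Two such functions with a varying ratio already force a large program.

**Theorem 3.** *Let $W$ have count biases, let $r\ge1$, and let $L\subseteq\{r,\dots,n-r\}$. Take numbers $\beta_l>0$ and pairwise distinct numbers $\rho_l$ for $l\in L$. Suppose that, for all $i\ne j$, $W$ contains functions equal to*

$$\beta_{|y|}(y_i-y_j)\qquad\text{and}\qquad\beta_{|y|}\rho_{|y|}(y_i-y_j)$$

*whenever $|y|\in L$. Then $\operatorname{size}(W)\ge r|L|$.*

If the slope factors as $\alpha_k\beta_l$, only one such function of $|y|$ arises. The features $\beta_{|y|}y$ and the count biases then suffice, and a sorting network can replace the matrix of marginals. This gives our main result.

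**Theorem 4.** *Let $M$ be regular. As $n\to\infty$:*

1. *If (2) holds with $A(u,v)=\alpha(u)\beta(v)$, then $S_n(M)=\Theta(n\log n)$.*
2. *If (2) holds and $A$ is not such a product, then $S_n(M)=\Theta(n^2)$.*
3. *If (2) fails, then $S_n(M)=2^{\Theta(n)}$.*

*The lower bounds also hold for LPs that compute $\Phi$ only up to a uniformly bounded additive error.*

The saving in case 1 generally requires replacing the additive features $y_i$ used by AP-Perf. If they are kept, Theorem 3 with $\rho_l=1/\beta_l$ gives $\Omega(n^2)$ for all four metrics in the first row of Table 1.

### 3.4 Independent Labels

In a minibatch of independent samples, $Q$ is a product distribution. One might expect fewer features to suffice there. For many metrics they do not, because the loss is polyhedral.

**Theorem 5.** *Suppose that, for every set $S$ and every $i\notin S$:*

- *(a) Only $S$ and $S\cup\{i\}$ can be Bayes predictions for a distribution supported on these two label vectors.*
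- *(b) The function $M(S\cup\{i\},\cdot)-M(S,\cdot)$ is not a product of two functions of complementary nonempty sets of coordinates.*

*If $W$ is consistent for full-support product distributions, then $W$ is consistent. Conditions (a) and (b) hold for $F_1$, Jaccard, and the arithmetic mean and the product of precision and recall.*

Table 1 thus holds for these four metrics with independent labels. It also follows that the additive features alone are inconsistent for $F_1$ with independent labels, under any decoder. For $n\ge3$, they do not span the required function $(y_i-y_j)/(1+|y|)$.

### 3.5 Solver and Runtime for MCC

For MCC, no LP solver is needed, and two biases suffice. Let $n\ge2$ and define

$$\sigma_l=\sqrt{l(n-l)/n},\qquad w_i=\sigma_i-\sigma_{i-1},\qquad \phi(y)=\frac{y-(|y|/n)\mathbf 1}{\sigma_{|y|}},$$

with $\phi(\mathbf 0)=\phi(\mathbf 1)=0$. With both special cases of AP-Perf,

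$$\mathrm{MCC}(\hat y,y)=\phi(\hat y)\cdot\phi(y)+\mathbb I[\hat y=y=\mathbf 0]+\mathbb I[\hat y=y=\mathbf 1].$$

By Theorem 1, the potentials $h(y)=\theta\cdot\phi(y)+c_0\mathbb I[y=\mathbf 0]+c_1\mathbb I[y=\mathbf 1]$ are consistent.

**Theorem 6.** *Center $\theta$ and sort it in nonincreasing order. Let $p(\tau)$ be the nonincreasing isotonic regression of $\theta-\tau w$, and let*

$$N(\tau)=w\cdot p(\tau)+(c_0-\tau)_++(c_1-\tau)_+ .$$

*Then $\Phi(h)=\min\{\tau\ge0:N(\tau)\le1\}$. This value, a subgradient and an optimal predictor can be computed exactly in $O(n\log n)$ arithmetic operations.*

For comparison, AP-Perf spends $O(n^3)$ time on an approximate ADMM solution for its additive features. The map $p(\tau)$ is a centered form of the sorted-$\ell_1$ proximal map (Bogdan et al., 2015). The search over $\tau$ parallels the projection algorithm of Davis (2015).

### 3.6 More Than Two Classes

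Let $y\in\{1,\dots,C\}^n$. Macro-$F_1$ is the average of the $C$ one-versus-rest $F_1$ scores, with $F_1(\mathbf 0,\mathbf 0)=1$. Count biases now mean all functions of a single class count. A consistent space of dimension $O(Cn^2)$ exists, but its LP cannot be comparably small.

**Theorem 7.** *For macro-$F_1$, $S_n(M)=n^{\Theta(C)}$ as $n\to\infty$, uniformly over $3\le C\le n^{1/3}$.*

## 4 CONCLUSION

Among regular metrics, the AP-Perf family is exactly the range of polynomial-size consistent adversarial prediction. Its quadratic size is optimal unless the slope in TP factors.

Our lower bounds concern exact consistency, LP formulations and spaces with count biases. The last assumption matters at least for the logarithm in case 1, since accuracy has a linear-size LP without biases. The bounds do not cover smooth plug-in losses or relaxations of the adversary's polytope. We have not evaluated the MCC loss empirically.

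## References

- Agarwal, A. and Agarwal, S. (2015). On consistent surrogate risk minimization and property elicitation. *COLT*.
- Ajtai, M., Komlós, J. and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*.
- Asif, K., Xing, W., Behpour, S. and Ziebart, B. (2015). Adversarial cost-sensitive classification. *UAI*.
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: Adaptive variable selection via convex optimization. *Ann. Appl. Stat.*
- Davis, D. (2015). An $O(n\log n)$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball. Preprint.
- Dembczyński, K., Waegeman, W., Cheng, W. and Hüllermeier, E. (2011). An exact algorithm for F-measure maximization. *NeurIPS*.
- Fathony, R. et al. (2018). Consistent robust adversarial prediction for general multiclass classification. Preprint.
- Fathony, R. and Kolter, J. Z. (2020). AP-Perf: Incorporating generic performance metrics in differentiable learning. *AISTATS*.
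- Finocchiaro, J., Frongillo, R. and Waggoner, B. (2019). An embedding framework for consistent polyhedral surrogates. *NeurIPS*.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*.
- Goemans, M. (2015). Smallest compact formulation for the permutahedron. *Math. Program.*
- Kaibel, V. and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. *IPCO*.
- Kaibel, V. and Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*
- Natarajan, N., Koyejo, O., Ravikumar, P. and Dhillon, I. (2016). Optimal classification with multivariate losses. *ICML*.
- Nowak-Vila, A., Bach, F. and Rudi, A. (2020). Consistent structured prediction with max-min margin Markov networks. *ICML*.
- Pashkovich, K. (2014). Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Math. Oper. Res.*
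- Shi, Z., Zhang, X. and Yu, Y. (2017). Bregman divergence for stochastic variance reduction: Saddle-point and adversarial prediction. *NeurIPS*.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*
- Zhang, M. (2026a). Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399.
- Zhang, M. (2026b). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

## Appendix A Proofs

The function $\Phi$ is polyhedral, and $|\Phi(h)-\max h|\le\max|M|$. We use two consequences. They hold for any finite label set, as does Theorem 1. The first rests on the finite representative sets of Finocchiaro et al. (2019).

**Lemma 1.** *There is a finite set $G\subset W\setminus\{0\}$ with the following property. If $\mathbb E_Qg\ne0$ for all $g\in G$, then a single potential minimizes the risk for all distributions near $Q$.*

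*Proof.* The linear function $\tau-\mathbb E_Qh$ is bounded below on the epigraph of $\Phi$, so it is minimized on a face. Choosing a point from each nonempty face gives a finite set $H$ that contains a minimizer of every $R_Q$.

Let $G$ consist of the nonzero differences among the functions $\Phi(h)-h(\cdot)$, $h\in H$. If none has mean zero under $Q$, the ordering of the risks within $H$ is constant near $Q$. ∎

**Lemma 2.** *Let $s=\operatorname{size}(W)$. There are $s$ nonnegative functions on $\mathcal Y$ whose nonnegative combinations include every nonnegative $g\in W$. Consequently:*

- *(i) $\dim W\le s$.*
- *(ii) The nonnegative members of $W$ have at most $2^s$ distinct zero sets.*
- *(iii) For nonnegative $g_a\in W$ and labels $y_x$, the positive entries of the matrix $[g_a(y_x)]$ can be covered by $s$ rectangles, meaning submatrices with all entries positive.*

*The same holds if $s$ is the size of an LP for any function within bounded distance of $\Phi$.*

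*Proof.* The recession cone of the epigraph is $\{(h,\tau):\max h\le\tau\}$, and a bounded error does not change it. It is the projection of the recession cone $\{\zeta:F\zeta\ge0,\ E\zeta=0\}$ of the LP, where $F$ has $s$ rows.

For each $y$, the functional $\tau-h(y)$ is nonnegative on this cone. By Farkas' lemma, it equals $\sum_j\lambda_j(y)(F\zeta)_j$ there, with $\lambda_j(y)\ge0$. For $g\ge0$, take $\zeta$ projecting to $(-g,0)$. Then $g=\sum_j(F\zeta)_j\lambda_j$.

Claim (i) follows because $W$ contains the constants, so its nonnegative members span it. Claim (ii) follows because the support of $g$ is a union of supports of the $\lambda_j$. For (iii), each index $j$ contributes one rectangle. ∎

We also use the following result.

**Fact** (Kaibel and Weltge, 2015). *Covering the positive entries of $[(1-a\cdot x)^2]_{a,x\in\{0,1\}^q}$ requires at least $(3/2)^q$ rectangles.*

When $W$ has count biases, we need only check nonnegativity at the counts under consideration. A large bias on the other counts gives it everywhere.

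### A.1 Proof of Theorem 1

Suppose that $W$ contains the differences, and let $y^*$ be a Bayes prediction. Then

$$h'=h-\mathbb E_PM(\hat Y,\cdot)+M(y^*,\cdot)\in W.$$

Using the point mass at $y^*$ in (3) gives $\Phi(h')\le\Phi(h)$. Hence $R_Q(h)-R_Q(h')$ is at least the regret of $P$, which proves the inequality. At a minimizer, every point in the support of $P$ is a Bayes prediction. This defines a decoder.

Conversely, let $W$ be consistent. By (1), each $\hat y$ is the unique Bayes prediction near the point mass at $\hat y$. The Bayes regions therefore subdivide the simplex into full-dimensional polytopes. Any two are joined by a chain in which consecutive regions share a facet.

Consider a facet shared by the regions of $\hat y$ and $\hat y'$. The unique Bayes prediction changes across each of its relative interior points $Q$. By consistency and Lemma 1, $\mathbb E_Qg=0$ for some $g\in G$. Since $G$ is finite, one $g$ has mean zero on the whole facet.

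The facet spans the hyperplane orthogonal to $M(\hat y,\cdot)-M(\hat y',\cdot)$. This difference is thus a multiple of $g$ and lies in $W$. Summing along chains gives all differences. ∎

### A.2 Proof of Theorem 2

Let $W$ be consistent with count biases. At the pair $(k,l)$, interpolate $M$ by a polynomial in TP of least degree $d$, with leading coefficient $c$. Counting the possible values of TP gives

$$2\le d\le\min(k,n-k,l,n-l)\le r.$$

Take $d$ disjoint pairs $(i_1,j_1),\dots,(i_d,j_d)$ and a set $T$ of $k-d$ other coordinates. There are $2^d$ predictions consisting of $T$ and one element of each pair. Sum their rows $M(\hat y,\cdot)$, with sign $-1$ raised to the number of $j$'s chosen.

The signs sum to zero, so the result lies in $W$ by Theorem 1. On the slice $|y|=l$ it is a $d$-fold finite difference of the polynomial, and equals

$$d!\,c\prod_{e=1}^d(y_{i_e}-y_{j_e}).$$

The restriction of $W$ to the slice therefore contains every product of $d$ differences over disjoint pairs.

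**Case $d\ge r/2$.** Form $q=\lfloor d/2\rfloor$ disjoint quadruples, plus one extra pair if $d$ is odd. On each quadruple choose either $(y_1-y_2)(y_3-y_4)$ or $(y_1-y_3)(y_2-y_4)$. Multiply these factors, together with the difference on the extra pair.

Evaluate the $2^q$ products at the labels with pattern $1010$ or $1100$ on each quadruple, $10$ on the extra pair, and $l-d$ fixed ones elsewhere. The result is an identity matrix. By Lemma 2(i), $\operatorname{size}(W)\ge2^q\ge2^{\lfloor r/4\rfloor}$.

**Case $d<r/2$.** Fix $r$ disjoint pairs, with differences $z\in\{-1,0,1\}^r$. Every $z\in\{\pm1\}^r$ occurs on the slice. Put $q=\lfloor(r-d)/2\rfloor\ge\lfloor r/4\rfloor$.

Let $\omega$ be the product of $d-2$ coordinates of $z$. Name $2q+2$ of the other coordinates $\xi_0,\dots,\xi_q,\xi'_0,\dots,\xi'_q$. For $a\in\{0,1\}^q$, define

$$\Lambda_a(\xi)=\xi_0-\tfrac12\sum_{i=1}^qa_i(\xi_0+\xi_i),$$

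$$g_a=\omega\,\Lambda_a(\xi)\Lambda_a(\xi')+(q+1)^2\sum_{i=0}^q(1-\omega\xi_i\xi_i').$$

This polynomial is multilinear, and each monomial has degree $0$ or $d$. It therefore agrees with a member of $W$ on the slice.

Consider a point of $\{\pm1\}^r$. If $\xi'=\omega\xi$, then $g_a=\Lambda_a(\xi)^2$. Otherwise the second term is at least $2(q+1)^2$, while $|\Lambda_a|\le q+1$. Thus $g_a\ge0$ on $\{\pm1\}^r$. By multilinearity, $g_a\ge0$ on $[-1,1]^r$, and hence on the whole slice.

For $x\in\{0,1\}^q$, set $\omega=1$ and $\xi=\xi'=(1,2x_1-1,\dots,2x_q-1)$. Then $g_a=(1-a\cdot x)^2$. Lemma 2(iii) and the Fact give $\operatorname{size}(W)\ge(3/2)^q$. ∎

### A.3 Proof of Theorem 3

Fix $r$ disjoint pairs with differences $z_1,\dots,z_r$. For $l\in L$, choose $c_l<\rho_l$ larger than every value $\rho_{l'}$ that is below $\rho_l$. For $|y|=l'\in L$, define

$$g_{i,l}(y)=\beta_{l'}\big(|\rho_{l'}-c_l|+(\rho_{l'}-c_l)z_i\big).$$

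Each $g_{i,l}$ extends to a nonnegative member of $W$.

Form a matrix with rows $(i,l)$ and one column for each $(l',z)\in L\times\{\pm1\}^r$. Every column is realized by a label vector, since $r\le l'\le n-r$. An entry is positive exactly when $z_i=\operatorname{sign}(\rho_{l'}-c_l)$. Mark the entries with $l'=l$ and $z_i=1$. There are $r|L|2^{r-1}$ marked entries, and all are positive.

Consider a rectangle in which $p$ rows contain marked entries. Suppose that two of these rows are $(i,l)$ and $(i,l')$, with $\rho_l<\rho_{l'}$. The marked column of the first row has count $l$ and $z_i=1$. It has a zero in the second row, which is impossible.

The $p$ rows therefore have distinct indices $i$. For each count, they prescribe $p$ signs of every column in the rectangle. Each row then has at most $2^{r-p}$ marked entries there, and the rectangle has at most $p2^{r-p}\le2^{r-1}$.

At least $r|L|$ rectangles are needed, and Lemma 2(iii) applies. ∎

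### A.4 Proof of Theorem 4

**Upper bounds.** Suppose that $M(\hat y,y)=\psi(\hat y)\cdot\phi(y)$. The features $\phi$ are consistent by Theorem 1. Let the convex hulls of $\psi(\mathcal Y)$ and $\phi(\mathcal Y)$ have formulations with $s_1$ and $s_2$ inequalities.

We have $\Phi(\theta\cdot\phi)\le\tau$ exactly when some $p\in\operatorname{conv}\psi(\mathcal Y)$ satisfies

$$\max_{q\in\operatorname{conv}\phi(\mathcal Y)}(\theta-p)\cdot q\le\tau.$$

Dualizing this maximum gives a system with $s_1+s_2+1$ inequalities.

In case 3, let $\phi(y)$ be the indicator vector of $y$. Both hulls are images of a simplex with $2^n$ vertices.

In case 2, take $\phi(y)=(y\,e_{|y|}^{\top},e_{|y|})$, so that $\psi$ is a linear image of $\phi$. The hull is the marginal polytope of AP-Perf:

$$0\le q_{il}\le s_l,\qquad \sum_iq_{il}=l\,s_l,\qquad\sum_ls_l=1.$$

This description is exact because $\{x\in[0,1]^n:\sum_ix_i=l\}$ has integral vertices. It has $O(n^2)$ inequalities.

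In case 1, write $M=\alpha_k\beta_l\,\hat y\cdot y+b(k,l)$ with all $\alpha_k,\beta_l>0$. The special cases can be absorbed in $b$, because there TP is determined by $(k,l)$. Take $\phi(y)=(\beta_{|y|}y,e_{|y|})$. Then $\psi$ is a linear image of the same map with $\alpha$ in place of $\beta$, so it suffices to formulate $\operatorname{conv}\phi(\mathcal Y)$.

Use a sorting network with $O(n\log n)$ comparators (Ajtai et al., 1983). For a comparator with inputs $x,x'$ and outputs $X,X'$, impose

$$X+X'=x+x',\qquad X\ge x,\qquad X\ge x'.$$

Let the network's input be $q$. Require its output to be $o(s)=\sum_ls_l\beta_l\mathbf 1_{\{1,\dots,l\}}$, where $s$ is a probability vector.

Every point $(q,s)=\phi(y)$ is feasible, by running the network. Conversely, the input of each comparator is a convex combination of its output and the swapped output. Thus any feasible $q$ is a convex combination of permutations $\pi o(s)$. Each $(\pi o(s),s)$ equals $\sum_ls_l\phi(\pi\mathbf 1_{\{1,\dots,l\}})$, so the formulation is exact.

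**Lower bound in case 1.** By Theorem 1, swapping two samples in a prediction shows that $W$ contains $\beta_{|y|}(y_i-y_j)$. For $\theta$ with distinct entries summing to zero, $W$ therefore contains the nonnegative function

$$\beta_{|y|}\Big(\max_{|y'|=|y|}\theta\cdot y'-\theta\cdot y\Big).$$

Its zero set determines the ordering of $\theta$. Lemma 2(ii) gives $\operatorname{size}(W)\ge\log_2n!$.

**Lower bound in case 2.** The slope $A$ is positive. It is continuously differentiable because it is locally a difference quotient of $m$. Since $A$ is not a product, some ratio $A(u_2,v)/A(u_1,v)$ takes different values at two points $v_1<v_2$.

Put $k_j=\lfloor u_jn\rfloor$. For $v_1n\le l\le v_2n$, let

$$\beta_l=A(k_1/n,l/n),\qquad\rho_l=A(k_2/n,l/n)/\beta_l.$$

Consecutive values of $\rho_l$ differ by $O(1/n)$, while the first and last differ by $\Omega(1)$. There are thus $\Omega(n)$ distinct values. Swaps in predictions of sizes $k_1$ and $k_2$ supply the functions required by Theorem 3, with $r=\Omega(n)$ and $|L|=\Omega(n)$.

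**Lower bound in case 3.** For some $(u,v)$, the graph of $m(\cdot,u,v)$ has three non-collinear points. By continuity they can be taken in the interior, and non-collinearity survives small perturbations. For large $n$, $M$ is therefore not affine at $(\lfloor un\rfloor,\lfloor vn\rfloor)$. Theorem 2 applies with $r=\Omega(n)$.

All three lower bounds use the LP only through Lemma 2, which gives the claim about bounded error. ∎

### A.5 Proof of Theorem 5

Identify a function $g$ on $\mathcal Y$ with its multilinear extension. Then $g(\mu)$ is its mean under the product distribution with marginals $\mu$. Fix $S$ and $i\notin S$. Write $g=(1-\mu_i)g_0+\mu_ig_1$, where $g_0$ and $g_1$ are polynomials in the remaining variables $\mu_{-i}$.

Let $D=M(S\cup\{i\},\cdot)-M(S,\cdot)$. At $\mu_{-i}=\mathbf 1_S$, condition (1) gives $D_0<0<D_1$. The same holds in a small open box $U\subset(0,1)^{n-1}$ with that corner. For $\mu_{-i}\in U$, the function $D$ changes sign at

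$$\mu_i=D_0/(D_0-D_1)\in(0,1).$$

By (a) and continuity, after shrinking $U$, all other predictions are strictly suboptimal near these points. The unique Bayes prediction thus changes across each point. By Lemma 1, some $g\in G$ vanishes there, which means $g_0D_1=g_1D_0$ at $\mu_{-i}$.

The polynomial $\prod_{g\in G}(g_0D_1-g_1D_0)$ vanishes on $U$, so one factor is identically zero. Fix that $g$.

The factors of a multilinear polynomial involve disjoint sets of variables. Hence (b) implies that $D_0$ and $D_1$ are coprime, and that $D$ involves every variable. Coprimality shows that $D$ divides $g$. The quotient is a nonzero constant because $g$ is multilinear. Thus $D\in W$. Summing along paths in the cube gives all differences of rows, and Theorem 1 applies.

It remains to check the four metrics. Each is nondecreasing in precision and recall, so correcting a prediction error never lowers it. Correcting all coordinates other than $i$ turns any other prediction into $S$ or $S\cup\{i\}$. By (1), this is a strict gain on one of the two label vectors. This proves (a) when both vectors have positive probability, and (1) covers the remaining cases.

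For (b), $D_1>0$ at every binary point for all four metrics. A factorization would make $-D_0/D_1$ independent of some $y_j$ with $j\ne i$.

If $S=\emptyset$, this ratio is nonzero only at $y_{-i}=\mathbf 0$, so it depends on every $y_j$. Otherwise put $k=|S|$, $t=|y\cap S|$, $f=|y\setminus(S\cup\{i\})|$ and $l=t+f$. The ratio is zero for $t=0$. For $t\ge1$, it takes the following values.

| METRIC | $-D_0/D_1$ |
|---|---|
| $F_1$ | $\dfrac{t(k+l+2)}{(k+l)(k+f+1)}$ |
| Jaccard | $\dfrac{t}{k+f}$ |
| Arithmetic mean | $\dfrac{t}{k-t+k(k+1)/(l+1)}$ |
| Product | $\dfrac{t^2(l+1)}{l\,(k(2t+1)-t^2)}$ |

Each expression is positive and strictly monotone in $f$. The ratio therefore depends on every $y_j$ with $j\neq i$. ∎

### A.6 Proof of Theorem 6

The vector $w$ is decreasing and sums to zero, and its first $l$ entries sum to $\sigma_l$. By (3), $\Phi(h)\le\tau$ exactly when some $P$, with $p=\mathbb E_P\phi(\hat Y)$, satisfies

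$$(\theta-p)\cdot y\le\tau\sigma_{|y|}\ \text{ for all }y,\qquad P(\mathbf 0)\ge c_0-\tau,\qquad P(\mathbf 1)\ge c_1-\tau. \tag{4}$$

Applying the first condition to a nonconstant $y$ and its complement gives $\tau\ge0$.

**Necessity.** Partition the coordinates into intervals, and let $\bar w$ be $w$ averaged within each interval. Then $\bar w$ is nonincreasing and is an average of permutations of $w$. Hence $\bar w\cdot\phi(y)\le1$ for all $y$, and

$$\bar w\cdot p\le1-P(\mathbf 0)-P(\mathbf 1).$$

Summation by parts, using (4) for initial segments, gives $\bar w\cdot(\theta-p)\le\tau\,\bar w\cdot w=\tau\|\bar w\|^2$. For every $J\subseteq\{0,1\}$, it follows that

$$\bar w\cdot\theta-\tau\|\bar w\|^2+\sum_{j\in J}(c_j-\tau)\le1. \tag{5}$$

Now take the intervals on which $p(\tau)$ is constant, and $J=\{j:c_j>\tau\}$. On each interval, $p(\tau)$ is the mean of $\theta-\tau w$. The left side of (5) is therefore $N(\tau)$.

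**Sufficiency.** Let $\tau\ge0$ satisfy $N(\tau)\le1$, and write $p=p(\tau)$. Give the prediction $\{1,\dots,k\}$ probability $\sigma_k(p_k-p_{k+1})$ for $0<k<n$. These probabilities total $w\cdot p$ and contribute $p$ to $\mathbb E_P\phi$. Give $\mathbf 1$ probability $(c_1-\tau)_+$, and give the remainder to $\mathbf 0$. The last two conditions of (4) hold.

Put $v=\theta-p$. The partial sums of $p$ form the least concave majorant of those of $\theta-\tau w$. Thus $v_1+\dots+v_l\le\tau\sigma_l$, with equality whenever $p_l>p_{l+1}$.

If $p_l>p_{l+1}$, these relations give $v_l\ge\tau w_l\ge\tau w_{l+1}\ge v_{l+1}$. If $p_l=p_{l+1}$, then $v_l\ge v_{l+1}$ because $\theta$ is sorted. So $v$ is nonincreasing, and the bounds on its partial sums give the first condition of (4).

**Subgradient.** Inequality (5) did not use the sorting of $\theta$. For fixed $\bar w$ and $J$, it gives the global affine lower bound

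$$\Phi\ \ge\ \frac{\bar w\cdot\theta+\sum_{j\in J}c_j-1}{\|\bar w\|^2+|J|}$$

whenever the denominator is positive. If $\Phi>0$, then $N(\Phi)=1$. For the intervals and the set $J$ at $\tau=\Phi$, the denominator is then positive and the bound is tight. Its gradient is a subgradient of $\Phi$. If $\Phi=0$, then zero is a subgradient.

**Runtime.** A partition into intervals gives the isotonic fit when the interval means are nonincreasing and no prefix of an interval has a larger mean than that interval. Since $w$ is decreasing, increasing $\tau$ preserves the second condition. Starting from singletons at $\tau=0$, intervals therefore only merge.

There are at most $n-1$ merges. A heap of the meeting times of adjacent intervals processes each in $O(\log n)$ time. Between consecutive merges and the points $c_0,c_1$, the function $N$ is affine, and its coefficients can be updated in constant time. We stop at the first $\tau$ with $N(\tau)\le1$. ∎

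### A.7 Proof of Theorem 7

Write $y_i^c=\mathbb I[y_i=c]$ and $n_c=\sum_iy_i^c$.

**Upper bound.** The metric is bilinear in the features $y_i^c\,\mathbb I[n_c=l]$ and $\mathbb I[n_c=l]$ of its two arguments. For a fixed vector of counts, the convex hull of the labelings is a transportation polytope with $nC$ inequalities. There are at most $(n+1)^{C-1}$ count vectors. Taking one scaled copy of each polytope and dualizing as in A.4 gives size $n^{O(C)}$.

**Lower bound.** Let $W$ be consistent with count biases. We work on the labelings with all $n_c\le n-2$, since large biases handle the others.

Consider a prediction that assigns $k$ samples, including $i$, to class $c$. It assigns only $j$ to class $c'$, and any remaining samples to a third class. Swapping $i$ and $j$ shows that $W$ contains

$$\frac{y_i^c-y_j^c}{k+n_c}+\frac{y_j^{c'}-y_i^{c'}}{1+n_{c'}},\qquad1\le k\le n-1.$$

Subtracting the case $k=1$ shows that $W$ contains

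$$\frac{y_i^c-y_j^c}{(k+n_c)(1+n_c)},\qquad2\le k\le n-1.$$

The Cauchy matrix $[1/(k+l)]$, with $2\le k\le n-1$ and $1\le l\le n-2$, is invertible. On our labelings we therefore obtain $f(n_c)(y_i^c-y_j^c)$ for every function $f$. Averaging over $j$ and adding a count bias gives $f(n_c)y_i^c$.

Let $b=\lfloor\frac12\log_2n\rfloor$ and $q=(C-1)b$. Let $x_1,\dots,x_q$ list the lowest $b$ binary digits of each of $n_1,\dots,n_{C-1}$. For digits $p<p'$ of the same class, put $\eta_{pp'}=x_px_{p'}$, which is a count bias. For digits of different classes $c$ and $c'$, reserve a separate sample $e$ for the pair and put

$$\eta_{pp'}=1-(1-x_p)y_e^c-(1-x_{p'})y_e^{c'}\ \ge\ x_px_{p'}.$$

Equality holds when $e$ belongs to whichever of the two classes has the smaller digit, with ties broken arbitrarily. For $a\in\{0,1\}^q$, the function

$$g_a=1-\sum_pa_px_p+2\sum_{p<p'}a_pa_{p'}\eta_{pp'}\ \ge\ (1-a\cdot x)^2$$

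extends to a nonnegative member of $W$.

Given $x\in\{0,1\}^q$, assign the reserved samples so that equality holds. Add between $1$ and $2^b$ further samples to each class $c<C$ to set its digits, and put the rest in class $C$. The first $C-1$ classes use at most $q^2+C\sqrt n=o(n)$ samples. For large $n$, this labeling therefore exists and has all counts at most $n-2$.

These labelings give the matrix $[(1-a\cdot x)^2]$. Lemma 2(iii) and the Fact yield

$$\operatorname{size}(W)\ge(3/2)^{(C-1)b}=n^{\Omega(C)}.\qquad∎$$
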